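# A Le Cam Type Equivalence for Adversarial Learning and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from corrupted data are usually derived one problem at a time. We show that for Gaussian data the corruption can be dealt with before the problem is chosen. Given $n\gtrsim k$ i.i.d. points from any distribution within total variation $\beta$ of $\mathcal N(\mu,I_k)$, one randomized map returns $(1-\eta)n$ points whose joint law is close to that of a clean sample from $\mathcal N(\mu+a,I_k)$. The shift $a$ is independent of the sampling noise and has size $O\big(\beta\sqrt{\log(1/\beta)}+\sqrt{\beta k/n}\big)$. Hence, once $n\gtrsim k/(\beta\log(1/\beta))$, the adversary is equivalent to one that only translates the data, up to a factor $\sqrt{\log(1/\beta)}$ in its budget. This holds for every parameter set and every bounded loss, and the sample size is optimal up to a constant. We extend the construction to non-Gaussian data, to injected noise of unknown law, and to unknown covariance.

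## 1 Introduction

A learning system can be attacked through the inputs it receives after deployment [11] or through the data on which it is trained [3]. The statistical study of the second kind of attack goes back to Huber [13], and optimal estimators are now known for many individual problems [10].

General principles are scarcer. Chen, Gao and Ren [7] bound the minimax risk under contamination from below by the clean risk and a modulus of continuity. Xu, Bello and Honorio [21] consider an adversary who replaces the data distribution by any other within a budget $\beta$ in total variation (TV). They write Le Cam's lower bound as the clean bound plus an adversarial term, and propose to analyze the learning problem and the noise separately. They give no matching learner. In general there is none, because contamination can raise the sample complexity of Gaussian mean testing by a power of the dimension. Canonne et al. [6] analyze that testing problem in detail, and their work is the closest to ours.

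This leaves a basic question: *when can the adversary be separated from the learning problem, and what remains of it?* We answer with a reduction between experiments. We convert a corrupted sample into a clean sample from a slightly translated distribution, on which any method designed for clean data can then be run.

The obvious conversion estimates the mean robustly and samples from the fitted Gaussian. It translates the data by about $\beta+\sqrt{k/n}$ in dimension $k$, so it loses everything that can be learned more accurately than the mean itself. Our conversion does not estimate the mean to the accuracy that it preserves.

We make the following contributions.

1. We reduce the translation to $O\big(\beta\sqrt{\log(1/\beta)}+\sqrt{\beta k/n}\big)$ while keeping a fraction $1-\eta$ of the sample size (Theorem 2). For $n\gtrsim k/(\beta\log(1/\beta))$, this shows that translation is essentially the worst attack on every learning problem (Corollary 1).

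2. We show that this sample size is optimal up to a constant, and that the size of the translation is optimal up to logarithms (Theorem 3).

3. We convert a sample from an *unknown, arbitrary* distribution with bounded second moments and norm $O(\sqrt k)$ into a Gaussian observation of its mean. The variance is asymptotically optimal as soon as $n\gg k\log^4 n$ (Theorem 1). Normal approximation of the sample mean needs $n\gg k^2$ in general [18].

4. We apply these results to the learning problems and noise types of [21], and to non-Gaussian data with injected noise, a setting left open there.

Several ideas are borrowed. Repairing samples without learning their distribution is the goal of sampling correctors [5]. Theorem 1 combines the Poisson estimator of an exponential [2] with nearly positive signed kernels, which appear in average-case reductions [4, 16]. Our filter uses multiplicative weights, as do several robust mean estimators [12]. Theorem 3(a) sharpens a lower bound of [6] by a logarithmic factor, and Theorem 3(b) is inspired by the polynomial method for unseen symbols [20].

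## 2 A Brief Review of Minimax Risk and Le Cam's Comparison of Experiments

We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector, and we assume $n\ge3$. Let $\mathcal G=\{\mathcal N(\mu,I):\mu\in\mathbb R^k\}$ and $\mathcal Q(P,\beta)=\{Q:\mathsf{TV}(P,Q)\le\beta\}$. Throughout,
$$L=\log(1/\beta),\qquad \rho=\beta\sqrt L+\sqrt{\beta k/n}.$$

A learning problem is a set $\Theta\subseteq\mathbb R^k$ together with a loss $d(\hat\theta,\mu)\in[0,1]$, which need not be a metric. Learners may be randomized. We compare the minimax risks against a TV adversary and against a translation:
$$\mathfrak R_n(\beta)=\inf_{\hat\theta}\sup_{\substack{\mu\in\Theta\\ Q\in\mathcal Q(\mathcal N(\mu,I),\beta)}}\mathbb E_{Q^n}\,d(\hat\theta,\mu),\qquad 
\mathfrak T_n(r)=\inf_{\hat\theta}\sup_{\substack{\mu\in\Theta\\ |a|\le r}}\mathbb E_{\mathcal N(\mu+a,I)^n}\,d(\hat\theta,\mu).$$

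Le Cam [15] compares two experiments by asking whether a randomized map carries one close to the other. We use the following version.

**Definition 1.** An *$(m,r,\delta)$-sanitizer* for a family $\mathcal P$ at budget $\beta$ is a randomized map from $(\mathbb R^k)^n$ to $\mathbb R^k$ with the following property. For every $P\in\mathcal P$ with mean $\mu$ and every $Q\in\mathcal Q(P,\beta)$, its output on a sample from $Q^n$ is within TV distance $\delta$ of
$$\mu+a+Z/\sqrt m,$$
for some random vector $a$ that is independent of $Z$ and satisfies $\mathbb E|a|^2\le r^2$.

The output is as good as a sample of size $m$. Indeed, if $Y\sim\mathcal N(\mu+a,I/m)$ and $Z_1,\dots,Z_m$ are fresh Gaussian vectors with average $\bar Z$, then the points $Y+Z_i-\bar Z$ are i.i.d. from $\mathcal N(\mu+a,I)$.

**Lemma 1** (Comparison principle [15]). *If $\mathcal G$ has an $(m,r,\delta)$-sanitizer at budget $\beta$, then $\mathfrak R_n(\beta)\le\mathfrak T_m(tr)+t^{-2}+\delta$ for every learning problem and every $t>0$.*

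*Proof.* Run a learner for the translated problem on the $m$ points just described. By Markov's inequality, $|a|\le tr$ except with probability $t^{-2}$. ∎

We also allow non-Gaussian clean data. For $\alpha\in\{1,2\}$ and $K\ge2$, let $\mathcal P_\alpha(K)$ consist of the distributions on $\mathbb R^k$, with any mean $\mu$, such that
$$\operatorname{Cov}(X)\preceq I,\qquad \mathbb E\exp\big(|\langle v,X-\mu\rangle/K|^\alpha\big)\le2\quad\text{for all unit vectors }v.$$
Note that $\mathcal G\subset\mathcal P_2(2)$. We fix $\eta\in(0,1)$. The positive constants $C,c,\beta_0$ depend at most on $\eta$ and $K$, and $C,c$ may change between occurrences. Standard facts are stated in Appendix A.

## 3 On the Reduction of Adversarial Learning to Clean Learning

### 3.1 Making the noise Gaussian

Let $\phi_A$ be the density of $\mathcal N(0,A)$. The signed density $(1+z/A)\phi_A(z)$ is the first-order expansion of a translated Gaussian. We first show that it can be simulated accurately while using up only about one unit of the variance $A$.

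**Lemma 2.** *Let $D\ge1$, $\gamma\in(0,1)$ and $A=2^{11}D^3/\gamma^2$. There is a random pair $(\zeta,\ell)$, with $\ell\in\{1,A\}$ and $\mathbb E\ell\le1+\gamma$, such that the density $\nu$ of $\zeta+\sqrt{A-\ell}\,Z$ satisfies*
$$\int\big|\nu(z)-(1+z/A)\phi_A(z)\big|\,dz\le6e^{-D}.$$
*Here $Z$ is an independent standard Gaussian variable.*

*Proof.* Put $t_0=\sqrt{8D/A}\le1/2$ and $p=2t_0^3$, so that $pA=\gamma$. Define
$$h(z)=(1+z/A)\phi_A(z)-(1-p)\phi_{A-1}(z-1),\qquad\text{so that }\int h=p.$$
Let $t=z/A$ and suppose $|t|\le t_0$. Since $1/(A-1)\le t_0^2$,
$$\log\frac{\phi_{A-1}(z-1)}{\phi_A(z)}=\frac12\log\frac A{A-1}-\frac1{2(A-1)}+\frac A{A-1}\Big(t-\frac{t^2}2\Big)\le t-\frac{t^2}2+t_0^3.$$
Also $\log(1-p)\le-2t_0^3$ and $\log(1+t)\ge t-t^2/2-t_0^3$. Thus $h(z)\ge0$ for $|z|\le At_0$. It follows that
$$\int h_-\le\int_{|z|>At_0}\phi_{A-1}(z-1)\,dz+\int_{z<-A}\frac{|z|}A\phi_A(z)\,dz\le 2e^{-D}+e^{-A/2}\le3e^{-D}.$$

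With probability $1-p$, set $(\zeta,\ell)=(1,1)$. Otherwise set $\ell=A$ and draw $\zeta$ from $h_+/\int h_+$. Then $\mathbb E\ell\le1+pA$, and the integral in the statement is at most $2\int h_-$. ∎

Our first theorem gives each data point a random weight and subtracts its contribution from the covariance of an added Gaussian vector.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$, $B\ge1$ and $n\ge C_0\varepsilon^{-4}B\log^4(nk/\delta)$, where $C_0$ is an absolute constant. There is a randomized map with the following property. If $x_1,\dots,x_n$ are i.i.d. from any distribution on $\mathbb R^k$ with $\mathbb E xx^\top\preceq I$ and $|x|^2\le B$, then its output is within TV distance $\delta$ of $\mathcal N\big(\mathbb Ex,\frac{1+\varepsilon}nI\big)$.*

*Proof.* Set $\mu=\mathbb Ex$, $\gamma=\varepsilon/10$, $D=\log(12nk/\delta)$, $\lambda=n/(1+\gamma)$ and $s=(1+\varepsilon)/n$. Let $(\zeta_i,\ell_i)$ be independent copies of the pair in Lemma 2, and let $(N_t)_{t\le1}$ be an independent Poisson process of rate $\lambda$. For the analysis, extend the data to an infinite i.i.d. sequence. Define
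$$U_t=\frac1\lambda\sum_{i\le N_t}\zeta_ix_i,\qquad V_t=sI-\frac1{\lambda^2}\sum_{i\le N_t}\ell_ix_ix_i^\top .$$
If $N_1\le n$ and $V_1\succeq2AB\lambda^{-2}I$, the map outputs $Y=U_1+V_1^{1/2}Z$. Otherwise it fails and outputs $0$.

*Probability of failure.* By a Poisson tail bound and Proposition 2, with probability at least $1-\delta/2$ we have
$$N_1\le n\qquad\text{and}\qquad\sum_{i\le n}\ell_ix_ix_i^\top\preceq(1+\gamma)^2nI.$$
On this event $V_1\succeq\frac{1+\varepsilon-(1+\gamma)^4}nI\succeq\frac\varepsilon{2n}I\succeq2AB\lambda^{-2}I$, so the map does not fail.

*Law of the output.* Fix a measurable $f:\mathbb R^k\to[0,1]$, and put
$$F(u,V)=\mathbb Ef(u+V^{1/2}Z),\qquad M_t=F\big(U_t+(1-t)\mu,\,V_t\big).$$
Let $\tau$ be the first time at which $V_t\not\succeq2AB\lambda^{-2}I$. A jump of $V_t$ has norm at most $AB\lambda^{-2}$. Hence, up to and including time $\tau$, we have $V_t\succeq AB\lambda^{-2}I$, and $F(\cdot,V_t)$ is smooth with bounded gradient.

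Consider the arguments $(u,V)$ of $F$ at a time before $\tau$, and an arriving point $x$. Let
$$g(z)=F\big(u+zx/\lambda,\;V-Axx^\top/\lambda^2\big)\in[0,1].$$
Gaussian covariances add under convolution, so
$$F(u,V)=\int g\,\phi_A,\qquad \frac1\lambda\langle x,\nabla_uF(u,V)\rangle=\int g(z)\frac zA\phi_A(z)\,dz,$$
$$\mathbb E_{\zeta,\ell}\,F\big(u+\zeta x/\lambda,\;V-\ell xx^\top/\lambda^2\big)=\int g\,\nu .$$
Apply Lemma 2 and average over $x$. The expected jump of $M_t$ is then $\langle\mu,\nabla_uF\rangle/\lambda$, up to an error of $6e^{-D}$.

Jumps occur at rate $\lambda$, and between jumps $M_t$ has derivative $-\langle\mu,\nabla_uF\rangle$. The two contributions cancel, so Dynkin's formula gives
$$|\mathbb EM_{\tau\wedge1}-M_0|\le6\lambda e^{-D}\le\delta/2.$$
Now $M_0$ is the mean of $f$ under $\mathcal N(\mu,sI)$. If the map does not fail, then $\tau>1$ and $M_1$ is the conditional mean of $f(Y)$. Therefore $|\mathbb Ef(Y)-M_0|\le\delta$. ∎

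**Remark 1.** The condition on $B$ is necessary up to logarithms. Take $k=1$ and $B=100n$. Compare $x=0$ with the variable that equals $\sqrt B$ with probability $1/B$ and is $0$ otherwise. The two samples are within TV distance $0.01$, while the two Gaussian targets are more than $0.03$ apart.

### 3.2 Filtering the adversary

From now on, $\varepsilon=\eta/20$ and $N=\lceil\varepsilon n\rceil$. For $Q\in\mathcal Q(P,\beta)$, write $Q=G+H$, where $G=P\wedge Q$ and $H$ has mass at most $\beta$. We call a draw from $H$ an outlier. Put $\rho_2=\rho$ and $\rho_1=\beta L$.

The next lemma learns a filter that can be applied to fresh data. This is what makes the shift independent of the noise.

**Lemma 3.** *Let $1/n\le\beta\le1/5$ and $\alpha\in\{1,2\}$. If $\alpha=1$, assume $k\le\beta n$. There are a number $B\in[1,Ck\log^2n]$ with $\beta B/n\le C\rho_\alpha^2$, and a rule that maps $N$ points to a function $W:\mathbb R^k\to[0,1]$ vanishing for $|x|^2>B$, with the following property. Suppose $P\in\mathcal P_\alpha(K)$ has mean $\mu$ with $|\mu|\le1$, and the points are i.i.d. from $Q\in\mathcal Q(P,\beta)$. Then always*
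$$\int W\,dG\ge1-3\beta,\qquad\Big|\int xW\,dG-\mu\Big|\le C\rho_\alpha,\tag{1}$$
*and moreover*
$$\mathbb E\Big|\int xW\,dH\Big|^2\le C\rho_\alpha^2.\tag{2}$$

*Proof.* Let $K'=K+2$ and $e_v(x)=\exp(|\langle v,x\rangle/K'|^\alpha)$. The triangle inequality for Orlicz norms gives $\mathbb E_Pe_v\le2$ for every unit vector $v$. Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^k$ points.

Choose $B$ so that $P(|x|^2>B)\le\beta$ for all such $P$. For $\alpha=2$, a union bound over $\mathcal V$ allows $B=C(k+L)$. For $\alpha=1$, Minkowski's inequality gives $(\mathbb E|x|^{2L})^{1/L}\le CkL^2$, so Markov's inequality allows $B=CkL^2$. Both choices satisfy the stated bounds on $B$.

Start from the weights $w_0(v)=1$ for $v\in\mathcal V$. At time $t=1,\dots,N$, let $\pi_t$ be the probability vector proportional to $w_{t-1}$, and set
$$S_t=\Big\{x:\ |x|^2\le B,\ \sum_v\pi_t(v)e_v(x)\le2/\beta\Big\},\qquad 
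w_t(v)=w_{t-1}(v)\big(1+\beta^2e_v(x_t)\mathbf 1\{x_t\in S_t\}\big).$$
The filter is $W=N^{-1}\sum_t\mathbf 1_{S_t}$.

By Markov's inequality, $P(S_t^c)\le2\beta$ whatever the past. Hence $u=1-W\,dG/dP$ takes values in $[0,1]$ and has $\int u\,dP\le3\beta$. Since $\mu-\int xW\,dG=\int xu\,dP$, Proposition 1 gives (1).

The total weight grows by a factor of at most $1+2\beta$ at each step, so $w_N(v)\le5^ke^{2\beta n}$. Let $O$ be the set of times at which $x_t$ is an outlier and lies in $S_t$. Then $w_N(v)\ge\prod_{t\in O}\beta^2e_v(x_t)$, and so
$$\sum_{t\in O}|\langle v,x_t\rangle/K'|^\alpha\le2L|O|+2\beta n+2k\qquad\text{for all }v\in\mathcal V.$$
By Hölder's inequality and the net property,
$$\Big|\sum_{t\in O}x_t\Big|\le2K'|O|^{1-1/\alpha}\big(2L|O|+2\beta n+2k\big)^{1/\alpha}.$$
Since $\mathbb E|O|\le\beta n$ and $\mathbb E|O|^2\le2(\beta n)^2$, this sum has second moment at most $Cn^2\rho_\alpha^2$.

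Given the past, the vector $x_t\mathbf 1\{t\in O\}$ has mean $\int_{S_t}x\,dH$ and second moment at most $\beta B$. Orthogonality of martingale differences gives
$$\mathbb E\Big|\frac1N\sum_{t\in O}x_t-\int xW\,dH\Big|^2\le\frac{\beta B}N\le C\rho_\alpha^2,$$
and (2) follows. ∎

### 3.3 The equivalence

We can now state the main result.

**Theorem 2.** *Let $(\log n)/n\le\beta\le\beta_0$ and $m=\lfloor(1-\eta)n\rfloor$. The following sanitizers exist at budget $\beta$.*

*(a) If $n\ge Ck$, then $\mathcal G$ has an $(m,C\rho,C\sqrt\beta)$-sanitizer.*

*(b) If $n\ge Ck\log^6n$, then $\mathcal P_2(K)$ has an $(m,C\rho,n^{-2})$-sanitizer.*

*(c) If $n\ge Ck\log^6n$ and $n\ge k/\beta$, then $\mathcal P_1(K)$ has an $(m,C\beta L,n^{-2})$-sanitizer.*

*Proof.* Split the data into three blocks of size $N$ and a last block of size $n'\ge(1-4\varepsilon)n$. On each exceptional event below, we set $a=0$ and add the probability of the event to $\delta$. It suffices to reach a known noise variance of at most $1/m$, since more noise can always be added.

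Couple the first block with a sample from $P$. Except with probability $e^{-\beta_0N/3}\le n^{-3}$, they differ in at most $2\beta_0N$ points. For small $\beta_0$ and large $C$, Proposition 3 then estimates $\mu$ within $\sqrt\varepsilon$, except with probability $n^{-3}$. We move the origin to this estimate, so that $|\mu|^2\le\varepsilon$. From the second block we construct $W$ by Lemma 3. We condition on these two blocks and average over them at the end.

*Part (a).* Keep each point $x$ of the last block with probability $W(x)$. The overall probability of keeping a point is $q=\int W\,dQ\ge1-3\beta$. Hence at least $m_1=\lfloor(1-\varepsilon)n'\rfloor$ points are kept, except with probability $e^{-cn}$. Up to this error, the first $m_1$ kept points are i.i.d. from $W(G+H)/q$. With $\tau=\varepsilon m_1$, output
$$Y=\frac1{m_1}\Big(\sum_{i\le m_1}x_i+\sqrt\tau\,Z\Big).$$

Let $P'$ be the probability measure proportional to $WG$. By (1), its mean is $\mu+b$ with $|b|\le C\beta\sqrt L$, this being the bound supplied by Proposition 1. Its density $f$ with respect to $P$ is at most $1/(1-3\beta)$, so $\|f-1\|_{L^2(P)}^2\le C\beta$.

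The density $f'$ of $\mathcal N(\mu+b,I)$ with respect to $P$ satisfies $\|f'-1\|_{L^2(P)}^2=e^{|b|^2}-1\le C\beta$. The two laws have the same mean, so $f-f'$ is orthogonal to all polynomials of degree at most one.

Convolution with $\mathcal N(0,\tau I)$ acts on these densities as the Ornstein–Uhlenbeck operator. It multiplies Hermite components of degree $j$ by $(1+\tau)^{-j/2}$. Thus
$$\mathsf{TV}\big(P'*\mathcal N(0,\tau I),\ \mathcal N(\mu+b,(1+\tau)I)\big)\le\frac{\|f-f'\|_{L^2(P)}}{2(1+\tau)}\le\frac{C\sqrt\beta}{\tau}.$$
Condition on which kept points are outliers. Replace the remaining points, one at a time, by draws from $\mathcal N(\mu+b,I)$. This changes the law of $Y$ by at most $Cm_1\sqrt\beta/\tau\le C\sqrt\beta$.

Let $J$ be the number of outliers among the $m_1$ points, and let $T$ be their sum. After the replacement, and given $(J,T)$,
$$Y\sim\mathcal N\Big(\frac{(m_1-J)(\mu+b)+T}{m_1},\ \frac{m_1-J+\tau}{m_1^2}\,I\Big).$$
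The variable $J$ is binomial with mean at most $2\beta n$, so $J\le J_0:=5\beta n$ except with probability $e^{-\beta n}\le1/n$. On that event $Y$ has the conditional law of $\mu+a+\sigma Z$, where
$$\sigma^2=\frac{m_1-J_0+\tau}{m_1^2}\in\Big(0,\frac1m\Big],\qquad a=\frac{(m_1-J)b+T-J\mu+\sqrt{J_0-J}\,Z'}{m_1},$$
and $Z'$ is another independent standard Gaussian vector.

Finally, $\mathbb EJ^2\le C\beta^2n^2$ and, conditionally on $W$,
$$\mathbb E|T|^2\le\frac{m_1^2}{q^2}\Big|\int xW\,dH\Big|^2+\frac{m_1\beta B}q .$$
Together with (2), these bounds give $\mathbb E|a|^2\le C\rho^2$.

*Parts (b) and (c).* Let $\psi(x)=W(x)x$. By (1) and (2), the bias $b=\mathbb E_Q\psi-\mu$ satisfies $\mathbb E|b|^2\le C\rho_\alpha^2$. Moreover,
$$\Sigma:=\mathbb E_Q\psi\psi^\top\preceq(1+\varepsilon)I+M,\qquad M:=\int\psi\psi^\top dH,\qquad\operatorname{tr}M\le\beta B.$$

Let $\hat\Sigma$ be the average of $\psi\psi^\top$ over the third block, and let $\Gamma=(\hat\Sigma+\varepsilon I)/(1-\varepsilon)$. Apply Proposition 2 to the matrices $\psi\psi^\top+\varepsilon I$ conjugated by $(\Sigma+\varepsilon I)^{-1/2}$. They have mean $I$ and norm at most $1+B/\varepsilon$. Except with probability $n^{-3}$,
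$$\Sigma\preceq\Gamma\preceq\frac{1+\varepsilon}{1-\varepsilon}(\Sigma+\varepsilon I)\preceq\kappa I+2M,\qquad\kappa:=1+5\varepsilon.$$

The vectors $\Gamma^{-1/2}\psi(x)$ in the last block therefore have second moment matrix at most $I$ and squared norm at most $B/\varepsilon$. Apply Theorem 1 to them with $\delta=n^{-3}$, and multiply the result by $\Gamma^{1/2}$. Up to that error, we obtain a draw from $\mathcal N(\mu+b,s\Gamma)$, where $s=(1+\varepsilon)/n'$.

Add independent $\mathcal N(0,s(\kappa I-\Gamma)_+)$ noise. The covariance becomes $s\kappa I+s(\Gamma-\kappa I)_+$, so the output has the law of
$$\mu+a+\sqrt{s\kappa}\,Z,\qquad a=b+\sqrt s\,(\Gamma-\kappa I)_+^{1/2}Z'.$$
Here $s\kappa\le1/m$. Monotonicity of eigenvalues gives $\operatorname{tr}(\Gamma-\kappa I)_+\le2\beta B$, so $\mathbb E|a|^2\le C\rho_\alpha^2$. The total error is at most $4n^{-3}\le n^{-2}$. ∎

**Corollary 1.** *Under the conditions of Theorem 2(a), every learning problem satisfies, for all $t>0$,*
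$$\mathfrak T_n(2\beta)\ \le\ \mathfrak R_n(\beta)\ \le\ \mathfrak T_m(Ct\rho)+t^{-2}+C\sqrt\beta .$$
*If $n\ge k/(\beta L)$, then $\rho\le2\beta\sqrt L$. If $n\ge Ck\log^6n$, the last term can be replaced by $n^{-2}$.*

*Proof.* A translation by $a$ moves $\mathcal N(\mu,I)$ by at most $|a|/2$ in TV distance, which gives the first inequality. The second follows from Lemma 1 and Theorem 2. ∎

**Remark 2.** The sanitizer depends on neither $\Theta$ nor the loss, and the adversary enters the upper bound through a single radius. This is the separation of problem and noise proposed in [21].

### 3.4 Limits of the equivalence

**Theorem 3.** *Let $1/n\le\beta\le1/4$. The constants below are absolute.*

*(a) Let $r_*=\frac12\beta^{3/4}(kL/n)^{1/4}$, and consider testing $\mu=0$ against $|\mu|=r_*$ under zero-one loss. For $m\le n$,*
$$\mathfrak R_n(\beta)\ge\frac13,\qquad\text{whereas}\qquad\mathfrak T_m(r_*/4)\le\frac{C\,n/m}{\sqrt{n\beta^3L}}.$$

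*(b) If $n\ge C$ and $m\ge1$, every $(m,r,n^{-2})$-sanitizer for $\mathcal G$ at budget $\beta$ has $r\ge c\rho/\log^3n$.*

*Proof of (a).* Let $\lambda=r_*/\beta$, and let $v$ be uniform on $\{\pm\lambda/\sqrt k\}^k$. Take $x_i=h_iv+Z_i$, where the variables $h_i+\beta$ are independent Bernoulli$(\beta)$. Given $v$, the points are i.i.d. from a member of $\mathcal Q(\mathcal N(-\beta v,I),\beta)$, and $|\beta v|=r_*$.

The event $\mathcal E=\{|h|^2\le8\beta n\}$ has probability at least $7/8$. Let $\Lambda$ be the density of the data restricted to $\mathcal E$, relative to $\mathcal N(0,I)^n$. Using primes for independent copies, its variance under $\mathcal N(0,I)^n$ is
$$\operatorname{Var}\Lambda=\mathbb E\,\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big(e^{\langle h,h'\rangle\langle v,v'\rangle}-1\big)\le\mathbb E\,\mathbf 1_{\mathcal E}\big(e^{\lambda^4\langle h,h'\rangle^2/(2k)}-1\big).$$

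Fix $h\in\mathcal E$. By Proposition 4, $\langle h,h'\rangle$ is sub-Gaussian with variance proxy $s^2=4\beta n/L$. Since $\lambda^4s^2/k=1/4$, we get $\operatorname{Var}\Lambda\le(3/4)^{-1/2}-1$. The law of the data is therefore within
$$\mathbb E(1-\Lambda)_+\le\tfrac18+\tfrac12\sqrt{\operatorname{Var}\Lambda}<\tfrac13$$
of $\mathcal N(0,I)^n$. Le Cam's testing bound gives $\mathfrak R_n(\beta)\ge1/3$.

Under a translation of size $r_*/4$, the mean $\mu'$ of the data has norm at most $r_*/4$ under the null, and in $[3r_*/4,5r_*/4]$ under the alternative. The statistic $|\bar x|^2-k/m$ has mean $|\mu'|^2$ and variance $2k/m^2+4|\mu'|^2/m$. Thresholding it at $r_*^2/4$ and applying Chebyshev's inequality gives the second claim. ∎

*Proof of (b).* Project the output of the sanitizer onto the ball of radius $R=\sqrt{kn}$. Let $T(x_1,\dots,x_n)$ be the conditional mean of this projection, and put $b=\int T\,dQ^n-\mu$. By Definition 1,
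$$|b|\le r+2Rn^{-2}+R^{-3}\,\mathbb E_Z|\mu+Z/\sqrt m|^4 .$$
Thus $b$ has root mean square at most $\bar r:=r+C\sqrt{k/n^3}$, both when $|\mu|\le1$ and when $\mu\sim\mathcal N(0,I)$.

The distribution $Q=\mathcal N(0,I)$ is admissible for both $\mu=\pm2\beta e_1$, so $\bar r\ge2\beta$. Since $L\le\log n$ and $\beta\ge1/n$, it remains to prove
$$\bar r\ge c\sqrt{\beta k/n}\big/\log^3n.\tag{3}$$

Let $J=\lfloor\beta n\rfloor$, and let $\mu,\xi_1,\dots,\xi_J$ be independent standard Gaussian vectors. For $u\in[0,1]^J$, take
$$Q=\Big(1-\sum_l\frac{u_l}n\Big)\mathcal N(\mu,I)+\sum_l\frac{u_l}n\,\delta_{\mu+\xi_l},\qquad g_j(u)=\frac nk\,\mathbb E\langle b,\xi_j\rangle .$$
The random vectors $\xi_j/\sqrt k$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\sum_jg_j(u)^2\le n^2\bar r^2/k.\tag{4}$$

Fix $j$ and all coordinates of $u$ except $t=u_j$. Then $Q=Q_0+\frac tn\big(\delta_{\mu+\xi_j}-\mathcal N(\mu,I)\big)$, where $Q_0$ does not involve $\xi_j$. Hence $g(t):=g_j(u)$ is a polynomial, and for complex $t$,
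$$|g(t)|\le\frac nk\,R\sqrt k\,(1+2|t|/n)^n\le n^{3/2}e^{2|t|}.\tag{5}$$
Its derivative at zero is $g'(0)=k^{-1}\sum_{i\le n}\mathbb E\langle T(X^{(i)}),\xi_j\rangle$. Here $X^{(i)}$ has $\mu+\xi_j$ in position $i$ and independent draws from $Q_0$ elsewhere.

Now differentiate $\int T\,dQ_0^n=\mu+b$ with respect to $\mu$, holding the locations of the atoms of $Q_0$ fixed. If $w\in(0,1]$ is the weight of the Gaussian part of $Q_0$, the expected divergence is $wk\,g'(0)$. Gaussian integration by parts in $\mu$, given those locations, yields
$$wk\,g'(0)=k+\mathbb E\Big\langle b,\ \mu-\sum_{l\ne j}\xi_l\Big\rangle\ge k-\bar r\sqrt{kJ}.$$
If $\bar r>\frac12\sqrt{k/J}$, then (3) already holds. Otherwise $g'(0)\ge1/2$.

Let $p$ be the Taylor polynomial of $g$ at zero of degree $D=\lceil3\log n\rceil$. By (5) and Cauchy's estimates on the circle $|t|=e$, we have $|g-p|\le Cn^{-3/2}$ on $[0,1]$. The Markov brothers' inequality and the Legendre expansion give
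$$\tfrac12\le p'(0)\le2D^2\|p\|_{L^\infty[0,1]}\le2D^2(D+1)\|p\|_{L^2[0,1]}.$$
So $\int_0^1g^2\ge c/\log^6n$, for every $j$ and every value of the other coordinates. Integrating (4) over $[0,1]^J$ and using $J\ge\beta n/2$ proves (3). ∎

**Remark 3.** We have $r_*/(\beta\sqrt L)=\frac12\big(k/(n\beta L)\big)^{1/4}$. Suppose $n\beta^3L\to\infty$. If $n\ll k/(\beta L)$, part (a) exhibits a problem that is unsolvable against the TV adversary but easy against all translations of size $O(\beta\sqrt L)$. The threshold in Corollary 1 is thus optimal up to a constant. Taking $n=k/(\beta L)$ shows that the factor $\sqrt L$ is also necessary there.

## 4 Applications

We first consider the learning problems of [21] and then its noise types. Table 1 lists the results, with constants omitted from the translations.

| Learning problem | Clean samples obtained | Remaining distortion |
|---|---|---|
| Mean estimation (Lemma 4) | $(1-\eta)n$ | translation by $\rho$ |
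| Binary classification (Lemma 5) | $(1-\eta)n$ | translation by $\rho$ |
| Unknown covariance, Procrustes (Lemma 6) | $cn$ | a Gaussian within TV distance $O(\beta L)$ |
| **Injected noise (Lemma 7)** | | |
| Gaussian, unknown covariance $\preceq\sigma^2I$ | $(1-\eta)n/(1+\sigma^2)$ | the mean of the noise |
| Uniform on $[-w,w]^k$, unknown $w\le w_0$ | $(1-\eta)n/(1+w_0^2/3)$ | none |

*Table 1. Summary of the reductions. The conditions appear in the lemmas.*

### 4.1 Canonical learning problems

For Lipschitz targets, the adversarial error is at most the clean error plus a term that does not depend on the target.

**Lemma 4** (Mean estimation). *Let $\theta$ be a $1$-Lipschitz map from $\mathbb R^k$ to any metric space. Suppose that, for every $\mu\in\mathbb R^k$, a learner estimates $\theta(\mu)$ within $e_m$ with probability at least $1-p$ from $m$ clean Gaussian points. Under the conditions of Theorem 2(a) or (b), one can estimate $\theta(\mu)$ within $e_m+Ct\rho$ from $n$ corrupted points, with probability at least $1-p-t^{-2}-C\sqrt\beta$.*

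*Proof.* Run the learner on the sanitized sample. It estimates $\theta(\mu+a)$, which is within $|a|$ of $\theta(\mu)$. Apply Markov's inequality to $|a|^2$. ∎

For example, $\theta(\mu)=|\mu|$ has clean error $O(k^{1/4}/\sqrt n)$. Its adversarial error is therefore $O(k^{1/4}/\sqrt n+\rho)$, which can be far smaller than $\sqrt{k/n}$. By Theorem 2(b), the same holds when the clean law is an unknown sub-Gaussian distribution.

**Lemma 5** (Binary classification). *Let $P_w$ be the law of $(x,y)$, where $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(yw,\Sigma)$ for a known $\Sigma\succ0$. Assume the conditions of Theorem 2(a). Then $n$ points from any $Q\in\mathcal Q(P_w,\beta)$ can be converted, with TV error $C\sqrt\beta$, into $m$ conditionally i.i.d. points from $P_{w'}$, where $\mathbb E|\Sigma^{-1/2}(w'-w)|^2\le C\rho^2$.*

*Proof.* The law of $\Sigma^{-1/2}yx$ under $Q$ is within $\beta$ of $\mathcal N(\Sigma^{-1/2}w,I)$. Sanitize these vectors to obtain points $z_i$. Draw fresh uniform labels $y_i'$ and output $(y_i'\Sigma^{1/2}z_i,\,y_i')$. ∎

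In the Procrustes model, $y=Wx+\xi$ with $x$ and $\xi$ independent centered Gaussians. The pair $(x,y)$ is then a centered Gaussian vector with unknown covariance. The next lemma covers all such models, including regression and principal component analysis.

**Lemma 6** (Procrustes analysis and unknown covariance). *Let $P=\mathcal N(0,\Sigma)$ on $\mathbb R^k$, with $\Sigma\succ0$ unknown. Suppose $\beta\le\beta_0$ and*
$$n\ge C\max\{k^2/\beta,\ k/\beta^2,\ k^2\log^6n\}.$$
*Then $n$ points from any $Q\in\mathcal Q(P,\beta)$ can be converted, with TV error $C\beta^2L^2$, into $\lfloor cn\rfloor$ conditionally i.i.d. points from a random $P'=\mathcal N(0,\Sigma')$ satisfying $\mathbb E\,\mathsf{TV}(P',P)\le C\beta L$.*

For comparison, learning $P$ to this accuracy takes order $k^2/(\beta L)^2$ points.

*Proof.* Apply Proposition 5 to half of the data, and whiten by the resulting estimate. Except with probability $n^{-2}$, we then have $\Sigma=I+\Delta$ with $\|\Delta\|_F\le C\sqrt\beta$.

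Under $P$, the vector $\frac14(x_ix_j)_{i\ge j}$ has a law in $\mathcal P_1(K)$ for an absolute $K$. Apply Theorem 2(c) to these vectors in the other half, then rescale and subtract the identity. Up to TV error $Cn^{-2}$, we obtain
$$Y_{ij}=\Delta_{ij}+A_{ij}+\sqrt s\,g_{ij}\quad(i\ge j),\qquad s\le C/n,\qquad\mathbb E\|A\|_F^2\le C\beta^2L^2.$$
The $g_{ij}$ are i.i.d. standard Gaussians, independent of $A$.

Let $F$ be the strictly lower triangular part of $\Delta+A$. Let $D=I+\operatorname{diag}(Y_{jj})$ and $\Delta'=F+F^\top+D-I$. Then
$$\mathbb E\|\Delta'-\Delta\|_F^2\le C(\beta^2L^2+k/n)\le C\beta^2L^2 .$$
In particular, $\|\Delta'\|_F\le1/4$ except with probability $C\beta^2L^2$. On the exceptional events we put $P'=P$. Otherwise we condition on $(F,D)$.

Build a matrix $X$ with $\lfloor cn\rfloor$ rows, one column at a time. Given the first $j-1$ columns $X_{<j}$, set
$$X_j=X_{<j}\,(Y_{j1},\dots,Y_{j,j-1})^\top+\big(D_{jj}I-sX_{<j}X_{<j}^\top\big)^{1/2}Z_j .$$
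The variables $g_{j1},\dots,g_{j,j-1}$ have not been used before. Hence, as long as the square root exists,
$$X_j\mid X_{<j}\ \sim\ \mathcal N\big(X_{<j}(F_{j1},\dots,F_{j,j-1})^\top,\ D_{jj}I\big).$$

These are the conditional laws of a matrix with i.i.d. rows from $\mathcal N(0,\Sigma')$, where $\Sigma'=(I-F)^{-1}D(I-F)^{-\top}$. For small $c$, such a matrix satisfies $s\|X\|_{\rm op}^2\le3/4\le D_{jj}$ except with probability $n^{-2}$. On that event all the square roots exist.

Finally, expanding $(I-F)^{-1}$ gives $\|\Sigma'-I-\Delta'\|_F\le C\|\Delta'\|_F^2$. Therefore $\mathbb E\|\Sigma'-\Sigma\|_F\le C\beta L$, and Proposition 5 converts this into the TV bound. ∎

### 4.2 Types of adversarial noise

Suppose now that the adversary adds independent noise of a law unknown to the learner. The bounds of [21] require the noise magnitude to vanish as $n$ grows. The next lemma allows any magnitude, and the clean data need not be Gaussian.

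**Lemma 7** (Unknown injected noise). *Let $\sigma>0$ be known. Let $X$ and $\xi$ be independent, with the laws of $X$ and $\xi/\sigma$ unknown members of $\mathcal P_2(K)$. If $n\ge C(k+\log n)\log^4n$, then $n$ independent copies of $X+\xi$ can be converted, with TV error $n^{-2}$, into $\lfloor(1-\eta)n/(1+\sigma^2)\rfloor$ i.i.d. points from $\mathcal N(\mathbb EX+\mathbb E\xi,\,I)$.*

*Proof.* The law of $x=(X+\xi)/\sqrt{1+\sigma^2}$ belongs to $\mathcal P_2(2K)$. Center at the average of the first $N$ points. Except with probability $n^{-3}$, we then have $|\mathbb Ex|^2\le\varepsilon$ and $\mathbb Exx^\top\preceq(1+\varepsilon)I$.

Replace by zero every remaining point with $|x|^2>B=C(k+\log n)$. Each point is replaced with probability at most $n^{-5}$, so the mean changes by at most $n^{-4}$ by Proposition 1.

Apply Theorem 1 with $\delta=n^{-3}$ to these points divided by $\sqrt{1+\varepsilon}$, and undo the centering and scaling. The result is within TV distance $n^{-2}$ of a Gaussian with mean $\mathbb EX+\mathbb E\xi$ and covariance $\frac{(1+\varepsilon)^2(1+\sigma^2)}{n-N}I$. Add noise if necessary, and expand it into a sample as in Section 2. ∎

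The Gaussian and uniform rows of Table 1 are special cases, the latter with $\sigma^2=w_0^2/3$. The factor $1/(1+\sigma^2)$ cannot be improved, as the case of Gaussian $X$ and $\xi\sim\mathcal N(0,\sigma^2I)$ shows. If the adversary also has a TV budget, Theorem 2(b) applies to the same rescaled data.

## 5 Discussion

The reductions separate two effects of an attack. Centered noise costs a fixed fraction of the sample and leaves no bias. A TV budget costs almost no samples and leaves a translation.

It matters that the corrupted points are i.i.d., as in the main model of [21]. Suppose instead that the adversary sees the clean sample before replacing a fraction $\beta$ of it. Testing $\mu=0$ against $|\mu|\ge r$ then requires about $k\beta^2/r^4$ points, up to logarithms [6]. For $r$ near $\beta$ this is about $k/\beta^2$, so an equivalence at $n\approx k/\beta$ cannot hold for that adversary.

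The results have three limitations. First, the filter of Lemma 3 keeps $5^k$ weights, so Theorem 2 is a statistical rather than a computational statement. Theorem 1 and Lemma 7 need only linear algebra and one-dimensional sampling. Second, below the threshold $k/(\beta L)$, the optimal radius is determined only up to logarithms, and Theorem 3(b) concerns sanitizers with error $n^{-2}$. Third, we do not claim that the sample size in Lemma 6 is optimal.

## 6 Concluding Remarks

We have shown that a TV adversary acting on Gaussian data can be replaced by a translation, simultaneously for all learning problems, and we have identified the sample size at which this becomes possible. The same approach turns sub-Gaussian data with unknown injected noise into clean Gaussian data.

Two questions remain. One is whether a polynomial-time filter can reach the threshold $k/(\beta L)$. The other is whether corrupted samples from a general exponential family can be converted into clean samples from that same family.

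## Appendix A: Propositions

The following known facts are used above.

**Proposition 1.** *Let $\alpha\ge1$ and $\mathbb E\exp(|\xi/K|^\alpha)\le2$. If a random variable $u\in[0,1]$ has $\mathbb Eu\le p\le2/e$, then $\mathbb E\,u|\xi|\le Kp\log^{1/\alpha}(2/p)$.*

*Proof.* Apply Jensen's inequality to $t\mapsto e^{t^\alpha}$ under the probability measure with density $u/\mathbb Eu$. This gives the bound with $\mathbb Eu$ in place of $p$. The bound is increasing on $(0,2/e]$. ∎

**Proposition 2** (Matrix Chernoff bound [19]). *Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$, and let $t\in[0,1]$. If $\mathbb ES\preceq\nu I$, then $S\preceq(1+t)\nu I$ except with probability $ke^{-t^2\nu/(3R)}$. If $\mathbb ES\succeq\nu I$, then $S\succeq(1-t)\nu I$ except with probability $ke^{-t^2\nu/(2R)}$.*

**Proposition 3** ([17]). *There are absolute constants $c,C$ with the following property. Take $N$ i.i.d. points in $\mathbb R^k$ with covariance at most $I$, and let at most $\gamma N$ of them be replaced arbitrarily. If $\gamma\le c$ and $\log(2/\delta)\le cN$, there is an estimator of the mean whose squared error is at most $C\big(\gamma+(k+\log(2/\delta))/N\big)$ with probability at least $1-\delta$.*

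**Proposition 4** ([14, 1]). *If $h+\beta$ is Bernoulli$(\beta)$ with $\beta\le1/4$, then for all real $t$,*
$$\mathbb Ee^{th}\le\exp\Big(\frac{(1-2\beta)\,t^2}{4\log((1-\beta)/\beta)}\Big)\le\exp\Big(\frac{t^2}{4L}\Big).$$

**Proposition 5** ([8, 9]). *Given $N$ i.i.d. points from any $Q\in\mathcal Q(\mathcal N(0,\Sigma),\beta)$, the minimum distance estimator returns $\Sigma_0\succ0$ such that, with probability at least $1-\delta$,*
$$\mathsf{TV}\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma)\big)\le C\Big(\beta+\sqrt{(k^2+\log(1/\delta))/N}\Big).$$
*For all positive definite $\Sigma_0$ and $\Sigma$, this TV distance is within absolute constant factors of $\min\{1,\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F\}$.*
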